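# A Converse Theorem for Mixed-Monotone Invariant Sets in Polynomial Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of the embedding system of a mixed-monotone system yield robustly forward invariant and attractive boxes. These boxes can be very conservative, and some stable linear systems have none in any linear coordinates. We determine when nonlinear coordinates remove this conservatism. Consider a locally Lipschitz system with a bounded disturbance in dimension $n\ge2$, $n\ne4,5$. We prove that one embedding equilibrium can enclose an attractor to any accuracy, and certify attraction from any compact subset of its basin, if and only if the basin is homeomorphic to $\mathbb R^n$. The coordinate change can be taken polynomial with a polynomial inverse. For polynomial dynamics, the decomposition function can be polynomial too. In dimensions four and five, the statement for global attractors is equivalent to the smooth Schoenflies conjecture and the smooth four-dimensional Poincaré conjecture, respectively. For attractors of any topology and every $n\geq 2$, we obtain arbitrarily tight invariant finite unions of boxes in polynomial coordinates. These are existence results, without degree bounds.

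## I. Introduction

Safety verification often requires a small set that traps the state of a system under all admissible disturbances. Abate and Coogan [1] obtain such sets from mixed monotonicity. A decomposition function turns an $n$-dimensional system into a disturbance-free monotone *embedding system* of dimension $2n$. Certain equilibria of that system are the endpoints of invariant and attractive boxes. The same construction in backward time gives invariant complements of boxes.

Later work has reduced the conservatism of this method through tight decomposition functions [2], [3], linear changes of coordinates [4], and linear lifts to more states [5]. The first two remedies can fail completely: the damped oscillator of Section VII has no invariant box in any linear coordinates. Convergent outer approximations of attractors are known for other certificates, such as semidefinite hierarchies [6]. We ask whether one equilibrium of a $2n$-dimensional embedding system can also be arbitrarily accurate.

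Our main result is that, once coordinates may be chosen freely, the only obstruction is topological. For $n\ge2$, the method is arbitrarily accurate exactly when a Lyapunov function for the attractor has a sublevel set diffeomorphic to a ball. For $n\ne4,5$, this says that the basin is homeomorphic to $\mathbb R^n$, so it includes every global attractor, however complicated its dynamics. Polynomial coordinates with a polynomial inverse achieve everything that smooth coordinates do.

Straightening the level sets of a Lyapunov function is due to Wilson [7] and to Grüne, Sontag and Wirth [8]. Kvalheim and Sontag [9] related a linearization problem in dimension five to the smooth Poincaré conjecture. Lemma 2 and Theorem 2 build on these ideas. The main additional difficulty is that a polynomial map with a polynomial inverse has constant Jacobian determinant, whereas the straightening distorts volume severely. We remove this distortion while preserving a whole family of invariant boxes, by moving one face at a time. We use the volume corrections of Knothe [10] and Moser [11], and the approximation by shears of Andersén [12] and Forstnerič and Rosay [13]; see [14] for a real symplectic analogue.

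A second contribution concerns decomposition functions. Polynomials are known to admit polynomial decomposition functions [15]. We show that these can approximate the tight one uniformly on compact sets. For polynomial dynamics, the embedding system in our main result is therefore itself polynomial.

A third contribution treats attractors of general shape. In the plane, the forward-time and backward-time tests of [1] together enclose every attractor arbitrarily well, if each box has its own polynomial coordinates. For every $n\ge2$, a finite union of boxes in one polynomial coordinate system gives an arbitrarily tight invariant enclosure. Deformations of smooth submanifolds into a cubical grid appear in [16]. Ours must also be polynomial and keep every facet transverse to the dynamics.

## II. Notation

We write $\preceq$ for the componentwise order. For $a=(x,\hat x)$ with $x\preceq\hat x$, the *box* $[\![a]\!]=[x,\hat x]$ consists of all $y$ with $x\preceq y\preceq \hat x$. Its *faces* are the $2n$ closed subsets on which $y_i=x_i$ or $y_i=\hat x_i$.

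Smooth means $C^\infty$, up to the boundary where there is one, and diffeomorphisms are smooth. A *ball* is a manifold diffeomorphic to the closed unit ball of $\mathbb R^n$. In coordinates $y=\Psi(x)$, a vector field $F$ becomes
$$(\Psi_*F)(y,w)=D\Psi(x)F(x,w).$$

A *shear* is a map $x\mapsto x+p(\ell^Tx)v$, where $p$ is a polynomial in one variable and $\ell^Tv=0$. Replacing $p$ by $-p$ inverts it. A *shear transformation* is a finite composition of shears. It is polynomial, has a polynomial inverse, and carries polynomial vector fields to polynomial vector fields.

## III. Preliminaries on Embedding Systems and Attractors

Throughout, $n\ge2$ and
$$\dot x=F(x,w),\tag{1}$$
where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitz. The disturbance is piecewise continuous with values in a box $\mathcal W=[\underline w,\overline w]$. A set is *robustly forward invariant* if no solution leaves it.

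**Definition 1.** Write $\xi=(x,w)$. A locally Lipschitz map $d(\xi,\hat\xi)$ is a *decomposition function* for $F$ if $d(\xi,\xi)=F(\xi)$ and each $d_i$ is nondecreasing in every component of $\xi$ other than $x_i$ and nonincreasing in every component of $\hat\xi$.

The embedding system is
$$\begin{bmatrix}\dot x\\ \dot{\hat x}\end{bmatrix}=e(x,\hat x):=\begin{bmatrix}d(x,\underline w,\hat x,\overline w)\\ d(\hat x,\overline w,x,\underline w)\end{bmatrix}.\tag{2}$$
Let $\mathcal S$ be the set of pairs $x\preceq\hat x$ at which the first $n$ components of $e$ are nonnegative and the last $n$ are nonpositive.

**Proposition 1** ([1, Proposition 1 and Theorems 1, 2]). *Let $a\in\mathcal S$. The solution $a(t)$ of (2) from $a$ converges to an equilibrium $a_{\rm eq}$. The boxes $[\![a(t)]\!]$ decrease to $[\![a_{\rm eq}]\!]$, and all these boxes are robustly forward invariant. Every state reachable at time $t$ from $[\![a]\!]$ lies in $[\![a(t)]\!]$. If instead $a\in\mathcal S$ for a decomposition function of $-F$, then the complement of $[\![a]\!]$ is robustly forward invariant for (1).*

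We recall the *tight* decomposition function $d^*$ of [2], [3]. To obtain $d_i^*(\xi,\hat\xi)$ from $F_i(\zeta)$, set $\zeta_i=\xi_i$ and eliminate the other variables in a fixed order. Minimize over $\zeta_k\in[\xi_k,\hat\xi_k]$ when $\xi_k\le\hat\xi_k$, and maximize over $[\hat\xi_k,\xi_k]$ otherwise.

For $d^*$, the components of $e(x,\hat x)$ are the minima of $F_i$ on the lower faces of $[x,\hat x]$ and the maxima on the upper faces, taken also over $\mathcal W$. Any other $d$ bounds these minima from below and these maxima from above.

**Definition 2.** A compact set $M$ *attracts* a set $K$ if the solutions from $K$ remain in a common bounded set and approach $M$ uniformly in the initial state and the disturbance. An *attractor* is a nonempty, compact, robustly forward invariant set $M$ that, for some neighborhood of $M$, is the smallest compact set attracting that neighborhood. Its *basin* $\Omega$ is the union of the open sets it attracts. The attractor is *global* if $\Omega=\mathbb R^n$.

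A global attractor exists whenever some compact set attracts all bounded sets.

A *Lyapunov function* on an open set $O$ is a smooth $V:O\to[0,\infty)$ with compact sublevel sets such that
$$DV(x)F(x,w)<0\qquad\text{whenever }V(x)>0,\ w\in\mathcal W.$$
The next statement is the converse Lyapunov theorem of [17], applied to the convexification of (1).

**Proposition 2.** *Every attractor $M$ has a Lyapunov function on its basin with $V^{-1}(0)=M$.*

## IV. Nearly Tight Polynomial Decomposition Functions

Evaluating $d^*$ requires global optimization. We first show that, for polynomial dynamics, a polynomial formula is almost as accurate.

**Proposition 3.** *Let $F$ be polynomial, let $C\subset\mathbb R^{n+m}$ be compact, and let $\varepsilon>0$. There is a polynomial decomposition function $d$, valid on the whole space, with $|d-d^*|<\varepsilon$ on $C\times C$.*

*Proof.* Write $z=(\xi,\hat\xi)$. Choose a basis $L_1,L_2,\dots$ of the linear forms in $z$, each with positive coefficients on $\xi$ and negative coefficients on $\hat\xi$. Put $\|z\|=\max_r|L_r(z)|$, and scale the forms so that $\|z\|\le1/2$ on $C\times C$. Choose a cube $C'$ with $\{\|z\|\le2\}\subset C'\times C'$. Fix a component $i$.

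*Step 1: a smooth approximation.* Let $f$ be a mollification of $d_i^*$ at scale $\eta$. It has the same monotonicity properties as $d_i^*$. On $C'$, the error $E(\xi)=F_i(\xi)-f(\xi,\xi)$ is $O(\eta)$ and its gradient is $O(1)$. Let $\beta$ be smooth and supported in $[-1,1]$, with $\beta(0)=1$. Define
$$f_1=f+E(\xi)\prod_k\beta\Big(\frac{\xi_k-\hat\xi_k}{\eta}\Big)+\Lambda\eta\sum_k\arctan\Big(\frac{\xi_k-\hat\xi_k}{\eta}\Big).$$
Then $f_1(\xi,\xi)=F_i(\xi)$.

On $C'\times C'$, the derivatives of the middle term in $\xi_k$ and $\hat\xi_k$ are bounded independently of $\eta$. They vanish unless $|\xi_k-\hat\xi_k|\le\eta$, and there the last term has slope at least $\Lambda/2$ in $\xi_k-\hat\xi_k$. For a large fixed $\Lambda$, all the required derivative inequalities therefore hold strictly on $C'\times C'$. Moreover, $f_1-d_i^*=O(\eta)$ there. Fix a small $\eta$.

*Step 2: a polynomial approximation.* Approximate $f_1$ in $C^1(C'\times C')$ by a polynomial $q$, and put
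$$f_2(\xi,\hat\xi)=q(\xi,\hat\xi)-q(\xi,\xi)+F_i(\xi).$$
This polynomial equals $F_i$ on the diagonal. It is $C^1$-close to $f_1$, so the derivative inequalities persist on $C'\times C'$.

*Step 3: global monotonicity.* For odd $j$, let $Q=\sum_rL_r^j$ and set
$$d_i(\xi,\hat\xi)=f_2(\xi,\hat\xi)+Q(\xi,\hat\xi)-Q(\hat\xi,\xi).$$
The two added terms have the required monotonicity and cancel on the diagonal. They are $O(2^{-j})$ on $C\times C$. Every partial derivative of $Q$ has magnitude at least $cj\|z\|^{j-1}$, with $c>0$ independent of $j$. For large $j$, this dominates the derivatives of $f_2$ on $\{\|z\|\ge2\}$. ∎

## V. Enclosing Attractors with One Equilibrium

In this section we characterize the attractors for which Proposition 1 can be made arbitrarily accurate.

**Definition 3.** An attractor $M$ is *certifiable* if the following holds for every compact $K\subset\Omega$ and every open $U\supset M$. There are a diffeomorphism $\Psi$ from an open subset of $\mathbb R^n$ onto $\mathbb R^n$, a decomposition function for $\Psi_*F$, and a point $a\in\mathcal S$ of the resulting embedding system, such that
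$$K\subset\Psi^{-1}([\![a]\!]),\qquad M\subset\Psi^{-1}([\![a_{\rm eq}]\!])\subset U.\tag{3}$$

We control the limit $a_{\rm eq}$ through families of boxes.

**Definition 4.** A box with nonempty interior is *strict* if, on each face and for every $w\in\mathcal W$, the outward normal component of the vector field is negative. A *ladder* is a chain of boxes $B_0\subset\dots\subset B_L$ in which $B_{l+1}$ arises from $B_l$ by moving one face, and all boxes between $B_l$ and $B_{l+1}$, including these two, are strict.

The intermediate boxes of a ladder form a compact, continuous, nested family. A ladder therefore survives uniformly small perturbations of the vector field.

**Lemma 1.** *Let $B_0\subset\dots\subset B_L=[\![a]\!]$ be a ladder. If a decomposition function $d$ is close enough to $d^*$ on $(B_L\times\mathcal W)^2$, then $a\in\mathcal S$ and $[\![a_{\rm eq}]\!]\subset B_0$.*

*Proof.* For $d^*$, the inequalities defining $\mathcal S$ hold strictly along the whole family. By compactness, they also do so for $d$.

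Suppose that $[\![a_{\rm eq}]\!]=[x,\hat x]$ is not contained in $B_0$. Let $[b,\hat b]$ be the smallest box of the family that contains it. The two boxes share an endpoint in some coordinate. If $\hat x_i=\hat b_i$, then Definition 1 gives
$$0=d_i(\hat x,\overline w,x,\underline w)\le d_i(\hat b,\overline w,b,\underline w)<0,$$
a contradiction. The case $x_i=b_i$ is symmetric. ∎

We next construct strict boxes in smooth coordinates.

**Lemma 2.** *Let $V$ be a Lyapunov function on $O$ such that $\{V\le1\}$ is a ball, and let $c>0$. There is a diffeomorphism $\Psi_0:O\to\mathbb R^n$ such that every cube $[-r,r]^n$ with $r\ge1$ is strict for $\Psi_{0*}F$, and $\Psi_0^{-1}([-1,1]^n)\subset\{V<c\}$.*

*Proof.* The function $V$ has no critical points where it is positive. There, the flow of $V\nabla V/|\nabla V|^2$ is complete and multiplies $V$ by $e^t$. In particular, the sublevel sets at all positive levels are balls.

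Take a diffeomorphism $h$ from $\{V\le c/2\}$ onto the unit ball. By uniqueness of collars, we may assume that near the boundary it carries this flow to the dilations $z\mapsto e^tz$. It then extends along the flow to a diffeomorphism $h:O\to\mathbb R^n$ with $V=(c/2)|h|$ wherever $|h|\ge1$. Thus $f=h_*F$ satisfies $z^Tf(z,w)<0$ for $|z|\ge1$.

Choose a smooth $\varphi:[0,\infty)\to[0,\infty)$, linear near zero, with $\varphi'>0$, $\varphi(1)=1$ and
$$\frac{\varphi'(r)}{\varphi(r)}>\sqrt n\max_{|z|=r,\ w\in\mathcal W}\frac{|f(z,w)|}{|z^Tf(z,w)|}\qquad(r\ge1).\tag{4}$$
The right side is at least $\sqrt n/r$. Hence $\varphi$ is unbounded and $\varphi(2)>\sqrt n$.

Write $h(x)=ru$ with $|u|=1$, and define $y=\Psi_0(x)=\varphi(r)u$. If $|y_i|=\|y\|_\infty\ge1$, then $r\ge1$ and $|u_i|\ge1/\sqrt n$. Since $\dot r=u^Tf$ and $|\dot u|\le|f|/r$, inequality (4) gives
$$\operatorname{sign}(y_i)\,\dot y_i\le-\frac{\varphi'(r)|u^Tf|}{\sqrt n}+\frac{\varphi(r)|f|}{r}<0.$$
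The cubes are therefore strict. Finally, $\|y\|_\infty\le1$ implies $r<2$, and so $V<c$. ∎

In general, shear transformations cannot approximate $\Psi_0$, because they preserve volume. The next lemma removes this obstacle.

A *box map* is a diffeomorphism between boxes that takes each face onto the corresponding face. On a face where $y_j$ is constant, the gradient of its $j$th component is a positive multiple of the $j$th unit vector. Box maps therefore preserve strictness.

**Lemma 3.** *Let $B_0\subset\dots\subset B_L$ be a ladder for a vector field $G$, and let $\rho>0$ be smooth on $B_L$. There is a box map $\chi$ on $B_L$ with $\det D\chi=\rho$ such that $\chi(B_0)\subset\dots\subset\chi(B_L)$ is a ladder for $\chi_*G$.*

*Proof.* *Step 1: one box.* Let $\sigma>0$ be a smooth density on $\prod_j[a_j,b_j]$, and let $\bar\sigma(t)$ be its average over the slice $y_1=t$. Define the Knothe map by
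$$\kappa_1(y)=a_1+\int_{a_1}^{y_1}\bar\sigma(t)\,dt,\qquad \kappa_j(y)=a_j+(b_j-a_j)C_j(y)\quad(j\ge2).$$
Here $C_j$ is the conditional distribution function of $y_j$ given $y_1,\dots,y_{j-1}$ under $\sigma$.

This is a triangular box map, and multiplying its diagonal derivatives gives $\det D\kappa=\sigma$. Its first component depends only on $y_1$. If $\sigma=1$ on a region $\{y_1\le t_0\}$, then $\kappa$ is the identity there. Taking $\sigma=\rho$ defines $\chi$ on $B_0$.

*Step 2: extension across one face.* Suppose that $\chi$ has been constructed on $B_l$. After permuting and reflecting coordinates, write
$$B_l=[a,b]\times Q,\qquad B_{l+1}=[a,b^+]\times Q,\qquad \chi=(u,v):B_l\to[a',b']\times Q',$$
with variables $(t,q)$. The ladder property gives $G_1<0$ on the slab $[b,b^+]\times Q$.

Extend $\chi$ slightly beyond $t=b$ by Borel's construction, which sums its Taylor series in $t-b$ with cutoffs depending only on $t$. Each component of $v$ then stays constant on the two corresponding side faces, because its $t$-derivatives vanish there. For $t$ near $b$, the map $v(t,\cdot)$ is $C^1$-close to $v(b,\cdot)$ and respects the faces. It is therefore still a box map $Q\to Q'$. Also,
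$$u(b,\cdot)=b',\qquad u_q(b,\cdot)=0,\qquad u_t(b,\cdot)>0.$$

Choose $\eta>0$ with $\eta u_t\le1/2$ near $t=b$. Choose a smooth function $k$ with $k(s)=s$ for $s\le0$, $k(s)\ge0$ for $s\ge0$, $k(s)=0$ for large $s$, and $-\eta\le k'\le1$. For small $\delta>0$, set
$$\tau(t)=b+\delta k\Big(\frac{t-b}{\delta}\Big),\qquad \tilde\chi=(\tilde u,\tilde v)=\big(u(\tau,q)+t-\tau,\ v(\tau,q)\big).$$
This smooth map equals $\chi$ on $B_l$. Near $t=b^+$ it equals $(b'+t-b,\,v(b,q))$. On the slab,
$$\tilde u_t=1+\tau'(u_t-1)\ge c_0,\qquad \tilde u_q=O(\delta),\tag{5}$$
where $c_0>0$ does not depend on $\delta$.

Use $(t,\tilde v)$ as coordinates on the slab. The derivative of $\tilde u$ in $t$ at fixed $\tilde v$ is $\tilde u_t-\tilde u_qv_q^{-1}v_t\tau'$, which is at least $c_0-O(\delta)$. For small $\delta$, the slab is thus mapped diffeomorphically onto $[b',b'+b^+-b]\times Q'$, and $\tilde\chi$ is a box map on $B_{l+1}$. By (5) and compactness, we also have $D\tilde u\,G<0$ on the slab for all $w\in\mathcal W$ when $\delta$ is small.

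*Step 3: correction of the volume.* The density $\sigma=(\rho/\det D\tilde\chi)\circ\tilde\chi^{-1}$ is smooth and equals one on $\chi(B_l)$. Let $\kappa$ be its Knothe map. Then $\kappa\circ\tilde\chi$ is a box map that extends $\chi$ and has Jacobian determinant $\rho$.

Its first component is a function of $\tilde u$ with positive derivative, so its derivative along $G$ is negative throughout the slab. This is the required inequality on the moving face of every intermediate box. The other faces of such a box lie in faces of the image of $B_{l+1}$, which is strict. Induction on $l$ completes the proof. ∎

The following is a real version of the approximation argument in [12], [13]. We include its short proof.

**Lemma 4.** *Let $B$ be a box with nonempty interior. Every smooth embedding $\Xi:B\to\mathbb R^n$ with $\det D\Xi=1$ is a $C^1(B)$-limit of shear transformations.*

*Proof.* Affine maps of determinant one are shear transformations. We may therefore assume $0\in\operatorname{int}B$, $\Xi(0)=0$ and $D\Xi(0)=I$. The maps $\Xi_s(y)=\Xi(sy)/s$, with $\Xi_0=\mathrm{id}$, form a smooth family of volume-preserving embeddings for $s\in[0,1]$. Their velocity field $X(s,\cdot)$ on $\Xi_s(B)$ has zero divergence.

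The Poincaré lemma with parameters, applied after pulling back to $B$, gives smooth functions $\psi_{ij}=-\psi_{ji}$ with $X_i=\sum_j\partial_j\psi_{ij}$. Extend them smoothly to all $(s,x)$, and approximate them in $C^2$ on a large ball by polynomials, keeping the antisymmetry. The time-one maps of the resulting fields converge to $\Xi$ in $C^1(B)$.

Every polynomial in $x$ is a linear combination of powers $(\ell^Tx)^k$. The field generated by $\psi_{ij}=-\psi_{ji}=(\ell^Tx)^k$ is
$$k(\ell^Tx)^{k-1}(\ell_j\mathbf e_i-\ell_i\mathbf e_j),$$
where $\mathbf e_i$ is the $i$th unit vector. Its flow consists of shears. Each approximating field is a finite combination of such fields with time-dependent coefficients. Lie–Trotter splitting approximates its time-one map by shear transformations. The convergence is in $C^1(B)$, as one sees by applying the same splitting to the variational equation. ∎

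**Lemma 5.** *Let $V$, $O$ and $c$ be as in Lemma 2, and let $K\subset O$ be compact. There are a shear transformation $\Psi$ and a ladder $B_0\subset\dots\subset B_L$ for $\Psi_*F$ with*
$$\Psi^{-1}(B_0)\subset\{V<c\},\qquad K\subset\Psi^{-1}(B_L)\subset O.$$

*Proof.* Take $\Psi_0$ from Lemma 2, and reflect a coordinate if needed so that it preserves orientation. Choose $r>1$ with $\Psi_0(K)\subset(-r,r)^n$. Strictness is an open condition on the endpoints of a box. Moving the $2n$ faces in turn, in small enough steps, therefore gives a ladder from $[-1,1]^n$ to $[-r,r]^n$.

Apply Lemma 3 with $\rho=\det D(\Psi_0^{-1})$, and call the image ladder $B_0\subset\dots\subset B_L$. The embedding $\Xi=\Psi_0^{-1}\circ\chi^{-1}$ of $B_L$ has Jacobian determinant one. By Lemma 4, choose a shear transformation $P$ that is $C^1$-close to $\Xi$, and put $\Psi=P^{-1}$.

On $B_L\times\mathcal W$, the field $\Psi_*F=(DP)^{-1}F(P,\cdot)$ is uniformly close to $(D\Xi)^{-1}F(\Xi,\cdot)$, so the ladder persists. The inclusions into the open sets $\{V<c\}$ and $O$ persist as well. Finally, $K\subset P(B_L)$ follows from homotopy invariance of the degree once $|P-\Xi|<\operatorname{dist}(K,\Xi(\partial B_L))$. ∎

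We can now state the main result.

**Theorem 1.** *Let $M$ be an attractor of (1), and let $V$ be any Lyapunov function on its basin with $V^{-1}(0)=M$. The following are equivalent.*

1. *$M$ is certifiable.*
2. *$\{V\le1\}$ is a ball.*
3. *$M$ is certifiable using only shear transformations and tight decomposition functions.*

*If these hold and $F$ is polynomial, then (3) can be achieved with a shear transformation and a polynomial decomposition function.*

*Proof.* *2 implies 3.* Enlarge $K$ to contain a neighborhood of $M$, and choose $c>0$ with $\{V<c\}\subset U$. Lemmas 5 and 1 give $\Psi$ and $a\in\mathcal S$ with $K\subset\Psi^{-1}([\![a]\!])$ and $\Psi^{-1}([\![a_{\rm eq}]\!])\subset U$.

By Proposition 1, the set $\Psi^{-1}([\![a_{\rm eq}]\!])$ attracts $K$. It hence attracts every set that $M$ attracts, and so it contains $M$. If $F$ is polynomial, then so is $\Psi_*F$, and Proposition 3 supplies a polynomial $d$ to which Lemma 1 applies.

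*3 implies 1.* This is immediate.

*1 implies 2.* Use (3) with $K=\{V\le2\}$ and $U=\{V<1\}$, and let $D=\Psi^{-1}([\![a]\!])$. At some common time, all solutions from $D$ lie in a compact subset of $U$. By continuous dependence, the solutions from a neighborhood of $D$ then lie in $U$ too. Thus $D\subset\Omega$.

Work in the coordinates $\Psi$, rescaled so that $[\![a]\!]=[-1,1]^n$, and call the vector field $G$. Since $a\in\mathcal S$, its outward normal components on the faces are nonpositive. Fix $w_0\in\mathcal W$ and a small $\eta>0$, and let $f$ be a close smooth approximation of $G(y,w_0)-\eta y$. Then $f$ points strictly inward on every face, and $DV f<0$ on the part of the cube where $V\ge1$.

For a large even $p$, the ball $D'=\{\sum_iy_i^p\le1\}$ contains $\{V\le1\}$ in its interior. Moreover, $\sum_iy_i^{p-1}f_i<0$ on $\partial D'$. To see this, choose $\gamma>0$ such that $\operatorname{sign}(y_i)f_i\le-\gamma$ in the cube whenever $|y_i|\ge1-\gamma$. Such indices give negative terms, and for large $p$ the largest coordinate contributes at most $-\gamma/n$. The other terms are $O((1-\gamma)^{p-1})$.

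Consider the compact region between $\partial D'$ and $\{V=1\}$. Orbits of $f$ enter it transversally through $\partial D'$ and leave it transversally through $\{V=1\}$. None remains in it forever in either time direction, because $DVf<0$. The region is therefore a collar, and $\{V\le1\}$ is diffeomorphic to $D'$. ∎

We next express the condition through the basin alone. Two conjectures are relevant. The *smooth Schoenflies conjecture* says that every smoothly embedded $3$-sphere in $\mathbb R^4$ bounds a ball. The *smooth four-dimensional Poincaré conjecture* says that every smooth homotopy $4$-sphere is diffeomorphic to $S^4$.

**Theorem 2.** *The following hold.*

1. *For $n\ne4,5$, an attractor is certifiable if and only if its basin is homeomorphic to $\mathbb R^n$.*
2. *All global attractors in $\mathbb R^4$ are certifiable if and only if the smooth Schoenflies conjecture holds.*
3. *All global attractors in $\mathbb R^5$ are certifiable if and only if the smooth four-dimensional Poincaré conjecture holds.*

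*Proof.* The basin of a certifiable attractor is diffeomorphic to $\mathbb R^n$ by Theorem 1 and Lemma 2.

Conversely, suppose that $\Omega$ is homeomorphic to $\mathbb R^n$, and put $N=\{V\le1\}$. The flow in Lemma 2 deformation retracts $\Omega$ onto $N$, so $N$ is contractible. Let $C\subset\Omega$ be the image of a large closed round ball under the homeomorphism, with $N\subset C\subset\{V<c\}$ for some $c$. The inclusion $\{V\ge c\}\subset\{V>1\}$ is a homotopy equivalence between spaces homotopy equivalent to $\partial N$. It factors through $\Omega\setminus C\simeq S^{n-1}$. Hence $\partial N$ is connected, and it is simply connected for $n\ge3$.

*Part 1.* For $n=2,3$, the boundary is a circle or a $2$-sphere. Then $N$ is a ball by the classical theorems of Schoenflies and Alexander. For $n\ge6$, every compact contractible smooth $n$-manifold with simply connected boundary is a ball [18, §9]. Theorem 1 now applies.

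*Parts 2 and 3, sufficiency of the conjectures.* For $n=4$, Perelman's theorem [19] gives $\partial N\cong S^3$, so the Schoenflies conjecture makes $N$ a ball. For $n=5$, duality shows that $\partial N$ is a homotopy $4$-sphere. A compact contractible smooth $5$-manifold with boundary diffeomorphic to $S^4$ is a ball [18, §9].

*Parts 2 and 3, necessity of the conjectures.* Let $N$ be any compact smooth manifold whose interior is diffeomorphic to $\mathbb R^n$. On the interior, take a smooth $V$ that vanishes outside an open collar of $\partial N$. Within the collar, let it depend only on the collar coordinate, have positive derivative, and tend to infinity at $\partial N$.

Transfer $V$ to $\mathbb R^n$ and set $F=-\nabla V$. The global attractor is $V^{-1}(0)$, and $\{V\le1\}\cong N$. If this attractor is certifiable, then $N$ is a ball by Theorem 1.

For $n=4$, let $N$ be the region bounded by a smooth $3$-sphere. Its interior is diffeomorphic to $\mathbb R^4$ by Mazur's argument [20]. Indeed, capping the two sides of the sphere in $S^4$ gives manifolds with $X\#X'\cong S^4$. Regrouping their infinite alternating connected sum gives $\operatorname{int}N\cong X\#\mathbb R^4\cong\mathbb R^4$. Thus $N$ is a ball.

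For $n=5$, every smooth homotopy $4$-sphere bounds a compact contractible smooth manifold $N$ [21]. Its interior is contractible and simply connected at infinity, and hence diffeomorphic to $\mathbb R^5$ [22]. Thus $N$ is a ball and its boundary is $S^4$. ∎

**Corollary 1.** *Suppose that (1) has a global attractor $M$ and that $n\ne4,5$. For every compact $K$ and every $\varepsilon>0$, a shear transformation achieves (3) with $U$ the $\varepsilon$-neighborhood of $M$. If $F$ is polynomial, the embedding system can be taken polynomial. For $n=4,5$, the same holds for the system obtained by appending $6-n$ states with $\dot z=-z$.*

*Proof.* Combine Theorems 1 and 2. The enlarged system has the global attractor $M\times\{0\}$ in $\mathbb R^6$. ∎

**Remark 1.** Suppose that $F$ is polynomial, that $K$ and $U$ are semialgebraic, and that all data are rational. The shears and the ladder can then be taken rational, since the construction tolerates small perturbations. Each candidate can be checked by quantifier elimination. An exhaustive search therefore terminates for every certifiable attractor. The proofs give no bound on its running time.

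## VI. Backward-Time Boxes and Attractors of General Shape

The basin of an attracting periodic orbit is not homeomorphic to $\mathbb R^n$, so one box cannot enclose the orbit tightly. The planar case study of [1] removes a backward-time box from a forward-time box. We first show that this device suffices for every planar attractor.

**Corollary 2.** *Let $n=2$, let $M$ be an attractor, and let $U\supset M$ be open. There is a robustly forward invariant set between $M$ and $U$ that is a finite union of sets $X\setminus(Y_1\cup\dots\cup Y_r)$. After its own shear transformation, each $X$ is a strict box for $F$ and each $Y_j$ is a strict box for $-F$.*

*Proof.* Suppose that a vector field points strictly into a smooth closed disc $D$. The collar construction in the proof of Theorem 2, with a thin collar, gives a Lyapunov function on $\operatorname{int}D$. By Lemma 5, any compact subset of $\operatorname{int}D$ lies in a strict box, in shear coordinates, that is itself contained in $\operatorname{int}D$.

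Choose $c>0$ with $\{V\le c\}\subset U$, where $V$ is given by Proposition 2. Each of the finitely many components $C$ of this set is a disc $D$ with the interiors of finitely many discs $D_j$ removed. The field $F$ points into $D$, and $-F$ points into each $D_j$.

Choose $X$ with $M\cap C\subset X\subset D$. Apply the same observation to $-F$ on a slight enlargement of $D_j$, obtaining $Y_j\supset D_j$ disjoint from $M$. Then $M\cap C\subset X\setminus\bigcup_jY_j\subset C$. Proposition 1 gives invariance. ∎

In general dimension we use a union $R$ of finitely many closed cells of a rectangular grid. A *facet* of $R$ is a common face of a cell in $R$ and a cell not in $R$. Call $R$ *strict* if the outward normal component of the vector field is negative on every facet, for all $w\in\mathcal W$. Each facet is a degenerate box, so one evaluation of $d^*$ checks it.

**Lemma 6.** *If $R$ is strict, every solution starting on $\partial R$ immediately enters $\operatorname{int}R$. In particular, $R$ is robustly forward invariant.*

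*Proof.* Let $y\in\partial R$, and let $I$ be the set of normal directions of the facets through $y$. By strictness, the facets through $y$ in direction $i\in I$ all have the same outward normal $\sigma_i\mathbf e_i$, where $\sigma_i=\pm1$.

Among the cells containing $y$, crossing a wall in a direction outside $I$ does not change membership in $R$. Crossing in direction $-\sigma_i\mathbf e_i$ never leaves $R$. Hence all cells at $y$ that lie on the $-\sigma_i$ side for every $i\in I$ belong to $R$. A solution from $y$ immediately enters the interior of their union. ∎

**Theorem 3.** *Let $n\ge2$, and let $N\subset\mathbb R^n$ be a compact domain with smooth boundary on which $F$ points strictly inward for every $w\in\mathcal W$. Let $K\subset\operatorname{int}N$ be compact and $U\supset N$ be open. There are a shear transformation $\Psi$ and a finite union of boxes $R$, strict for $\Psi_*F$, with*
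$$K\subset\Psi^{-1}(R)\subset U.$$
*In particular, every attractor has such an enclosure inside each of its neighborhoods. If $F$ is polynomial, a polynomial decomposition function verifies all the facet inequalities.*

*Proof.* Write $N=\{s\le0\}$ for a smooth function $s$. Choose and scale $s$ so that the shell $\Sigma=\{|s|\le2\}$ is compact, lies in $U\setminus K$, and satisfies $Ds\,F<0$ on $\Sigma\times\mathcal W$. Choose $c>0$ with $\|\nabla s\|_\infty\ge2c$ on $\Sigma$.

*Step 1: a union of boxes and a transverse field.* For small $h>0$, let $R$ be the union of the cubes
$$p+[-2h/3,\,2h/3]^n,\qquad p\in h\mathbb Z^n,\quad s(p)\le0.$$
The grid has walls at $y_i\in h\mathbb Z\pm2h/3$. For small $h$,
$$\{s\le-1/2\}\subset\operatorname{int}R,\qquad R\subset\{s<1/2\}.$$

A facet with outward normal $\sigma\mathbf e_i$ lies on the corresponding face of one of these cubes, say the one centered at $p$. The cube centered at $p+\sigma h\mathbf e_i$ covers the cell beyond the facet, so $s(p+\sigma h\mathbf e_i)>0\geq s(p)$. By the mean value theorem, $\sigma\partial_is>-c$ on the facet when $h$ is small. Also, $y_i\in h\mathbb Z+2\sigma h/3$ there, so $-\sigma\sin(2\pi y_i/h)>0$.

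Let $\beta$ be smooth and odd, zero on $[-c,c]$, and positive on $(c,\infty)$. Put
$$Z_i=\beta(\partial_is)-\eta\sin(2\pi y_i/h).$$
For small $\eta>0$, the field $Z$ points strictly outward on every facet and satisfies $Ds\,Z>0$ on $\Sigma$.

The flow of $Z/(Ds\,Z)$ gives coordinates $(q,s)\in\partial N\times[-2,2]$ on $\Sigma$. By Lemma 6 applied to $-Z$, each flow line meets $\partial R$ exactly once. Therefore $R\cap\Sigma=\{s\le g(q)\}$, where $g$ is continuous and $|g|<1/2$.

*Step 2: making $R$ strict.* Let $\Gamma_j$ be the components of $\partial N$, and put $\Sigma_j=\Gamma_j\times[-2,2]$. For $\lambda\in(0,1)$, the intermediate value theorem gives $s_j\in[-1,1]$ such that $\{s\le s_j+\lambda g(q)\}\cap\Sigma_j$ has the same volume as $R\cap\Sigma_j$. Choose a diffeomorphism $\Theta$ that is the identity outside $\Sigma$, preserves the flow lines, and satisfies
$$\Theta(q,s)=(q,s_j+\lambda s)\qquad\text{on }\Gamma_j\times[-1/2,1/2].$$

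On a facet, write the outward normal covector as $\alpha\,ds+\omega$, where $\omega$ acts on the $q$-component. By Step 1 and compactness, $\alpha$ is bounded below by a positive constant. The value of this covector on $(\Theta^{-1})_*F$ is
$$\frac{\alpha}{\lambda}\,(Ds\,F)\circ\Theta+O(1),$$
uniformly in the $s_j$. It is negative for small $\lambda$. Thus $R$ is strict for $(\Theta^{-1})_*F$. Also, $K\subset\operatorname{int}\Theta(R)$ and $\Theta(R)\subset U$.

*Step 3: correction of the volume.* Put $\rho=\det D\Theta$ and $f_0=\rho-1$. By the choice of $s_j$, the function $f_0$ has zero integral on each of the connected sets $\Sigma_j\cap\{s<g\}$ and $\Sigma_j\cap\{s>g\}$. It vanishes outside $\Sigma$. It therefore has zero integral on every component of $\mathbb R^n\setminus\partial R$.

For each grid interval $I$, choose a smooth function $b_I$ of integral one supported in its interior. Define successively, for $i=1,\dots,n$,
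$$f_i(y)=b_I(y_i)\int_If_{i-1}\,dy_i\quad(y_i\in I),\qquad Y_i'(y)=\int_{-\infty}^{y_i}(f_{i-1}-f_i)\,dy_i.$$
The field $Y'$ is smooth, compactly supported and tangent to all grid walls. Its divergence is $f_0-f_n$.

The function $f_n$ is supported in the interiors of finitely many cells and has the same integral as $f_0$ on each cell. On a connected open set, every compactly supported smooth function of integral zero is the divergence of a compactly supported smooth field. Hence $f_n=\operatorname{div}Y''$ for a field $Y''$ with compact support disjoint from $\partial R$.

Following Moser [11], put $\rho_t=1+tf_0>0$ for $t\in[0,1]$, and let $\chi_t$ be the flow of $-(Y'+Y'')/\rho_t$. The continuity equation gives $(\rho_t\circ\chi_t)\det D\chi_t=1$. Near $\partial R$ the generating field is tangent to all grid walls. The flow therefore preserves $R$, each facet, and each outward normal covector up to a positive factor. Consequently $\Xi=\Theta\circ\chi_1$ has Jacobian determinant one, $\Xi(R)=\Theta(R)$, and $R$ is strict for $(\Xi^{-1})_*F$.

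*Step 4: polynomial coordinates.* By Lemma 4, approximate $\Xi$ on a box containing $R$ by a shear transformation $P$, and set $\Psi=P^{-1}$. Strictness and the inclusions persist as in Lemma 5. For an attractor, take $K=M$ and let $N$ be a small sublevel set of its Lyapunov function. The last assertion follows from Proposition 3. ∎

## VII. Case Study

We give a system for which every linear change of coordinates fails and one cubic shear succeeds:
$$\dot x_1=x_2,\qquad \dot x_2=-x_1-\tfrac43x_2+w,\qquad |w|\le\tfrac1{10}.\tag{6}$$

In any linear coordinates, the system matrix $J$ has trace $-4/3$ and determinant $1$. Its eigenvalues are not real, so $J_{12}J_{21}<0$. A robustly forward invariant box cannot be a point, and its half-widths must satisfy
$$J_{11}r_1+|J_{12}|r_2\le0,\qquad |J_{21}|r_1+J_{22}r_2\le0.$$
These inequalities force $r_1,r_2>0$ and $|J_{12}J_{21}|\le J_{11}J_{22}$. Then
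$$1=\det J\le2J_{11}J_{22}\le\tfrac12(\operatorname{tr}J)^2=\tfrac89,$$
which is impossible. Hence $\mathcal S$ is empty in all linear coordinates, for every decomposition function.

Now let $g(t)=t-t^3/9$, and apply the shear $y=(x_1,\,x_2+g(x_1))$. System (6) becomes
$$\dot y_1=y_2-g(y_1),\qquad \dot y_2=-y_1-\tfrac13(1+y_1^2)\big(y_2-g(y_1)\big)+w.$$
We claim that $B=[-3/2,3/2]\times[-1,1]$ is strict. By symmetry it suffices to check the two upper faces.

On $y_1=3/2$, we have $\dot y_1\le1-9/8<0$. On $y_2=1$, put $q=-y_1$. Then
$$3\dot y_2=3w-H(q),\qquad H(q)=(1-q)^2+\tfrac19q^3(8-q^2).$$
We need $H>3/10$, which we verify on three intervals.

- For $-3/2\le q\le0$, we have $H\ge1+2|q|-q^2/3\ge1$.
- For $0\le q\le1$, the inequality $q^3\ge(3q-1)/4$ gives $H\ge(1-q)^2+\frac7{36}(3q-1)\ge\frac{175}{576}$.
- For $1\le q\le3/2$, we have $H\ge23/36$.

Thus $B$ is strict. By Proposition 1, the tight embedding system started at its endpoints converges to an equilibrium. The preimage of the corresponding box is robustly forward invariant for (6) and attracts the preimage of $B$.

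## VIII. Conclusion

For $n\ge2$ and $n\ne4,5$, one equilibrium of the embedding system can enclose an attractor to any accuracy in suitable polynomial coordinates, with attraction certified from any compact subset of the basin, exactly when the basin is homeomorphic to $\mathbb R^n$. Global attractors in dimensions four and five are covered after at most two stable states are appended. Finite unions of boxes give invariant enclosures with no topological restriction. Our constructions start from a Lyapunov function. Bounding the degree of the coordinates and finding them efficiently remain open.

## References

[1] M. Abate and S. Coogan, "Computing robustly forward invariant sets for mixed-monotone systems," arXiv:2003.05912, 2020.

[2] L. Yang and N. Ozay, "Tight decomposition functions for mixed monotonicity," *IEEE Conf. Decision and Control*, 2019.

[3] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," arXiv:2003.07975, 2020.

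[4] M. Abate and S. Coogan, "Improving the fidelity of mixed-monotone reachable set approximations via state transformations," arXiv:2010.01065, 2020.

[5] A. Harapanahalli and S. Coogan, "Certified robust invariant polytope training in neural controlled ODEs," arXiv preprint, 2024.

[6] C. Schlosser and M. Korda, "Converging outer approximations to global attractors using semidefinite programming," *Automatica*, 2021.

[7] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, 1967.

[8] L. Grüne, E. D. Sontag, and F. R. Wirth, "Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes," *Systems & Control Letters*, 1999.

[9] M. D. Kvalheim and E. D. Sontag, "Global linearization of asymptotically stable systems without hyperbolicity," *Systems & Control Letters*, 2025.

[10] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, 1957.

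[11] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, 1965.

[12] E. Andersén, "Volume-preserving automorphisms of $\mathbb C^n$," *Complex Variables*, 1990.

[13] F. Forstnerič and J.-P. Rosay, "Approximation of biholomorphic mappings by automorphisms of $\mathbb C^n$," *Invent. Math.*, 1993.

[14] D. Turaev, "Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps," *Nonlinearity*, 2003.

[15] A. M. Tahir, "On the mixed monotonicity of polynomial functions," arXiv preprint, 2023.

[16] M. Boege, G. Hinojosa, and A. Verjovsky, "Any smooth knot $S^n\hookrightarrow\mathbb R^{n+2}$ is isotopic to a cubic knot contained in the canonical scaffolding of $\mathbb R^{n+2}$," *Rev. Mat. Complut.*, 2011.

[17] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, 2000.

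[18] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

[19] J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*. American Mathematical Society, 2007.

[20] B. Mazur, "On embeddings of spheres," *Bull. Amer. Math. Soc.*, 1959.

[21] M. Kervaire, "Smooth homology spheres and their fundamental groups," *Trans. Amer. Math. Soc.*, 1969.

[22] J. Stallings, "The piecewise-linear structure of Euclidean space," *Proc. Cambridge Philos. Soc.*, 1962.
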